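# The Exact Limit of Gain Adaptation for Single-Neuron Principal Component Extraction from Gaussian Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The recursive least squares (RLS) rule of Bannour and Azimi-Sadjadi trains a linear neuron with a data-dependent scalar gain. We determine how far gain adaptation can reduce their performance index, the accumulated reconstruction error. The inputs are independent zero-mean Gaussian vectors in dimension $N\ge3$, with a fixed covariance whose eigenvalues are $\lambda_1>\lambda_2\ge\dots\ge\lambda_N>0$. We consider every rule that combines the current weight and input linearly, with coefficients that depend arbitrarily on the history of outputs and input norms. Unless it starts on the principal axis, such a rule almost surely accumulates an excess error of at least $(L_*-o(1))\ln n$ over $n$ samples, where $L_*$ is the value of an explicit variational problem. One rule in the class attains $L_*$ for every such covariance, without prior knowledge of it. Up to absolute constants, $L_*$ equals $\lambda_1(\lambda_2+\dots+\lambda_N)/(\lambda_1-\lambda_2)$. The supremum of its ratio to the constant of batch eigendecomposition is exactly $(1+\sqrt{N-1})^2/4$.**

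## I. Introduction

A linear neuron can learn the principal eigenvector of a data stream without forming the covariance matrix [2], [3]. Its performance depends on a scalar gain. The gain must be large to separate the first eigenvector from the second. It must also be small, because every update adds noise in all the other directions.

Bannour and Azimi-Sadjadi [1] derived a data-dependent gain by applying RLS to an auto-associative network. They argued that this gain frees the neuron from the trade-off between speed and accuracy found in fixed-step rules. Other self-tuning gains have followed [4], [5]. This raises the question of how small the index of [1] can be made by a better gain, and whether some gain can match batch eigendecomposition.

Most existing analyses treat particular gains. Convergence and stability of RLS-type rules are studied in [6], [7], and the steady-state error of fixed-step rules in [8]. Oja's rule attains error $O(1/n)$ when its steps are tuned to the eigengap [9], [10], and [10] raises the problem of choosing the steps from the data. Iterate averaging [11] removes the need to know the gap, as shown by Pham, Rinaldo and Sarkar [12], but it stores a second vector.

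The closest lower bound that we know is due to Ge, Kakade, Kidambi and Netrapalli [13]. They construct a least squares problem with condition number $\kappa$ on which every suitably bounded step-size sequence misses the statistical rate by a factor $\Omega(\kappa/\log\kappa)$ infinitely often. Almost sure lower bounds for stochastic gradient descent on specially constructed problems appear in [14]. Dey [15] shows that Oja's algorithm needs an extra logarithmic factor in samples to leave a random start in high dimension. None of these works identifies the best performance attainable by a data-dependent gain.

We identify it for independent Gaussian inputs and for all gains computed from the neuron's outputs and the input norms. The lower bound holds almost surely for each covariance considered. It places no restriction on the size, sign or memory of the gain, and its constant is attained. The trade-off therefore survives gain adaptation: the optimal cost is proportional to the *total* discarded energy divided by the *smallest* eigengap.

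Section II defines the class of rules and derives the optimal gain. Section III states the main results. Section IV applies them to autoregressive data and to lower order components, and Section V concludes. The main proofs are in the appendices.

## II. Isotropic Learning and the Optimal Gain

Throughout, $N\ge3$, and $x(1),x(2),\dots$ are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^N$. The eigenvalues of $\Sigma$ satisfy $\lambda_1>\lambda_2\ge\dots\ge\lambda_N>0$. Coordinates refer to the corresponding orthonormal eigenvectors $e_1,\dots,e_N$. Sums over $j$ or $l$ run from $2$ to $N$. We write

$$
g_j=\lambda_1-\lambda_j,\qquad B=\sum_j\frac{\lambda_1\lambda_j}{g_j},\qquad S=\sum_j\frac{\lambda_1\lambda_j}{g_2}. \tag{1}
$$

### A. The Class of Rules

The output of the neuron is $h(n)=w(n-1)^{\mathsf T}x(n)$. We call a learning rule *isotropic* if

$$
w(n)=A(n)\,w(n-1)+K(n)\,x(n)\ne0, \tag{2}
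$$

where the real numbers $A(n)$ and $K(n)$ are measurable functions of $(h(k),\|x(k)\|)_{k\le n}$, of $w(0)$, and of an auxiliary random variable $\omega$. The pair $(w(0),\omega)$ is independent of the inputs. The functions may depend on $n$ and even on $\Sigma$.

By induction, $\|w(n)\|$ is a function of the same quantities, so normalization is allowed. The RLS rule of [1] is the case

$$
K(n)=\frac{h(n)}{P(0)^{-1}+\sum_{k\le n}h(k)^2},\qquad A(n)=1-K(n)h(n),
$$

with $P(0)>0$. The one-component, one-sample forms of the rules in [2]–[5] are also isotropic.

The form (2) is forced if a rule stores one vector, together with any number of rotation-invariant scalars, and commutes with orthogonal changes of coordinates. The new vector is then fixed by the reflection through the span of $w$ and $x$, so it lies in that span. The only invariants of the pair are functions of $\|w\|$, $h$ and $\|x\|$.

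### B. The Performance Index

The index in [1, eq. (8)] is the accumulated reconstruction error. Its excess over that of the ideal weight $e_1$ is

$$
\Delta J(n)=\sum_{k=1}^n\Big(\|x(k)-h(k)w(k-1)\|^2-\|x(k)-x_1(k)e_1\|^2\Big).
$$

With $\bar w=w/\|w\|$, put

$$
\rho(w)=\lambda_1-\bar w^{\mathsf T}\Sigma\bar w=\sum_jg_j\bar w_j^2,\qquad R(n)=\sum_{k=0}^{n-1}\rho(w(k)).
$$

The reconstruction error is at least the squared distance from $x$ to the line through $w$. Also, $x_1^2-(\bar w^{\mathsf T}x)^2$ has mean $\rho(w)$ and variance at most $4\lambda_1^2\rho(w)/g_2$. The martingale strong law says that a square-integrable martingale with predictable variation $Q_n$ is $o(Q_n)+O(1)$ almost surely. Hence, almost surely on the event $R(n)\to\infty$,

$$
\Delta J(n)\ \ge\ \sum_{k=1}^n\Big(x_1(k)^2-\big(\bar w(k-1)^{\mathsf T}x(k)\big)^2\Big)=(1+o(1))R(n). \tag{3}
$$

The inequality is an equality when the weights have unit norm.

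As a benchmark, let $w(n)$ be the top unit eigenvector of the sample covariance. Then $\sqrt n\,w_j(n)$ is asymptotically normal with variance $\lambda_1\lambda_j/g_j^2$ [16], and the Davis–Kahan bound gives uniform integrability of its square. Batch eigendecomposition therefore has $E\,\Delta J(n)\sim B\ln n$.

### C. The Optimal Gain Profile

Let $x\sim\mathcal N(0,\Sigma)$, and define

$$
s=\Big(\sum_jx_j^2\Big)^{1/2},\qquad v_j(s)=\frac{E[x_j^2\mid s]}{\lambda_j}.
$$

The conditional mean is taken under the Gaussian density restricted to the sphere of radius $s$. Thus $v_j$ is positive and continuous in $s>0$ and in the spectrum. Moreover $Ev_j=1$ and $\sum_j\lambda_jv_j=s^2$.

For a *gain profile* $\gamma(s)$ with $E[\gamma^2s^2]<\infty$, set

$$
d_j(\gamma)=2g_jE[\gamma v_j]-1,\qquad b_j(\gamma)=E[\gamma^2v_j],
$$

$$
L(\gamma)=\lambda_1\sum_j\frac{\lambda_jg_j\,b_j(\gamma)}{d_j(\gamma)},\qquad L_*=\inf_\gamma L(\gamma). \tag{4}
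$$

We put $L(\gamma)=\infty$ unless every $d_j(\gamma)$ is positive.

To interpret (4), consider the gain $\gamma(s)h/n$ near $e_1$. It contracts $w_j^2$ at rate $(d_j+1)/n$ and adds variance $\lambda_1\lambda_jb_j/n^2$. These effects balance at $Ew_j^2=\lambda_1\lambda_jb_j/(nd_j)$. For constant $\gamma$, this is the classical variance formula of stochastic approximation [17].

*Lemma 2.1:* We have $L_*\le S$, and the infimum is attained by a profile $\gamma_*$, unique almost everywhere. Put

$$
d_j^*=d_j(\gamma_*),\qquad b_j^*=b_j(\gamma_*),\qquad \beta_j=\frac{\lambda_1\lambda_jg_j}{d_j^*},\qquad \alpha_j=\frac{\beta_jb_j^*}{d_j^*}.
$$

Then

$$
\gamma_*=\frac{\sum_j\alpha_jg_jv_j}{\sum_j\beta_jv_j},\qquad \sum_j\alpha_j=L_*,\qquad \frac1{\lambda_1}<\gamma_*\le\frac{S}{\lambda_1\lambda_N}. \tag{5}
$$

Whenever $L(\gamma)<\infty$,

$$
L(\gamma)-L_*=\lambda_1\sum_j\lambda_jg_jd_j(\gamma)\,E\Big[v_j\Big(\frac{\gamma}{d_j(\gamma)}-\frac{\gamma_*}{d_j^*}\Big)^2\Big]. \tag{6}
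$$

*Proof:* The constant profile $1/g_2$ has $d_j\ge g_j/g_2$, so $L_*\le S$. If $L(\gamma)<\infty$, the Cauchy–Schwarz inequality gives

$$
b_j\ge\frac{(d_j+1)^2}{4g_j^2},\qquad\text{and hence}\qquad \frac{g_jb_j}{d_j}\ge\max\Big\{\frac1{g_j},\frac{\sqrt{b_j}}2\Big\}. \tag{7}
$$

Along a minimizing sequence, the $b_j$ are therefore bounded and the $d_j$ are bounded away from zero. Take a subsequence that converges weakly in the Hilbert space with squared norm $E[\gamma^2s^2]$. Each $d_j$ is weakly continuous and each $b_j$ is weakly lower semicontinuous, so the limit is a minimizer.

Setting the first variation of $L$ to zero gives $\gamma_*\sum_j\beta_jv_j=\sum_j\alpha_jg_jv_j$. Multiply by $2\gamma_*$ and take expectations to get $2L_*=\sum_j\alpha_j(d_j^*+1)$. Since $\sum_j\alpha_jd_j^*=L_*$, it follows that $\sum_j\alpha_j=L_*$.

The value $\gamma_*(s)$ is a weighted mean of the numbers $g_jb_j^*/d_j^*$. By (4) and (7), each lies between $1/g_j$ and $L_*/(\lambda_1\lambda_j)$. This completes (5).

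On expanding the square, the right side of (6) becomes

$$
L(\gamma)-\sum_j\alpha_j(d_j(\gamma)+1)+\sum_j\alpha_jd_j(\gamma)=L(\gamma)-L_*.
$$

Uniqueness follows from (6) and the identity

$$
2g_jE\big[v_j\gamma/d_j(\gamma)\big]=1+1/d_j(\gamma). \tag{8}
$$

∎

*Lemma 2.2:* For all $j,l\ge2$, we have $E[v_l^2/v_j]\le1+2(1-\lambda_j/\lambda_l)^2$.

*Proof:* The case $j=l$ is immediate. Otherwise put $\chi_j=x_j^2/\lambda_j$, $a=\lambda_j/\lambda_l$, and $\mathcal M(z)=Ee^{-zs^2/2}$ for $z\ge0$. Gaussian integration gives

$$
E[\chi_le^{-zs^2/2}]=\frac{\mathcal M(z)}{1+z\lambda_l},\qquad E[\chi_j\chi_le^{-zs^2/2}]=\frac{\mathcal M(z)}{(1+z\lambda_j)(1+z\lambda_l)}. \tag{9}
$$

By uniqueness of Laplace transforms, $v_l=E[\chi_j(a+(1-a)\chi_l)\mid s]$. The conditional Cauchy–Schwarz inequality yields

$$
v_l^2/v_j\le E\big[\chi_j(a+(1-a)\chi_l)^2\mid s\big].
$$

The right side has mean $1+2(1-a)^2$. ∎

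### D. A Self-Tuning Rule

The $p$th cumulant of $\|x\|^2$ is $2^{p-1}(p-1)!\operatorname{tr}\Sigma^p$. Estimate the first $N$ cumulants from the empirical moments of $\|x(1)\|^2,\dots,\|x(n-1)\|^2$. Newton's identities turn these estimates into an estimate of the characteristic polynomial of $\Sigma$. The ordered real parts of its roots, $\hat\lambda_1\ge\dots\ge\hat\lambda_N$, converge almost surely to the eigenvalues.

Let $\gamma_n$ be the profile (5) for the estimated spectrum. If $n=1$, $\hat\lambda_1=\hat\lambda_2$, or $\hat\lambda_N\le0$, take $\gamma_n=0$. Starting from a unit vector, update by

$$
\xi(n)=x(n)-h(n)w(n-1),\qquad K(n)=\frac{\gamma_n(\|\xi(n)\|)\,h(n)}{n},
$$

$$
w(n)=\frac{w(n-1)+K(n)\xi(n)}{\|w(n-1)+K(n)\xi(n)\|}. \tag{10}
$$

This rule is isotropic. It is the update of [1], normalized and supplied with a different gain.

## III. Convergence Analysis

The assumptions of Section II remain in force. Limits in $n$ are taken with $\Sigma$ fixed.

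*Theorem 3.1:* Suppose that $w(0)$ is almost surely not a multiple of $e_1$. Then every isotropic rule satisfies, almost surely,

$$
\liminf_{n\to\infty}\frac{\Delta J(n)}{\ln n}\ \ge\ \liminf_{n\to\infty}\frac{R(n)}{\ln n}\ \ge\ L_*.
$$

*Proof:* See Appendix A.

*Theorem 3.2:* Start the rule (10) from any unit vector other than $\pm e_1$. Then, almost surely, $w_1(n)^2\to1$ and $\Delta J(n)/\ln n\to L_*$.

*Proof:* See Appendix B.

*Theorem 3.3:* The optimal constant has the following properties.

1) For every spectrum allowed in Section II,
$$
\max\Big\{B,\frac{S}{4\sqrt3}\Big\}\ \le\ L_*\ \le\ \frac{(\sqrt S+\sqrt B)^2}{4}\ \le\ S.
$$
2) The following are equivalent: $L_*=B$; the profile $\gamma_*$ is constant; $\lambda_2=\dots=\lambda_N$.
3) Over all such spectra in dimension $N$,
$$
\sup\frac{L_*}{B}=\frac{(1+\sqrt{N-1})^2}{4}.
$$

*Proof:* See Appendix C.

*Remarks:*

1) The two sums in (1) display the trade-off. Batch eigendecomposition pays for each direction according to its own gap. A single neuron pays for every direction according to the smallest gap. In dimension $64$, that of the image blocks in [1], the worst-case ratio is about $20$.

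2) When the RLS rule converges to $\pm e_1$, its gain is asymptotic to $h(n)/(n\lambda_1)$. By (5), the corresponding profile $1/\lambda_1$ is always too small, and $L(1/\lambda_1)$ is finite only when $\lambda_1>2\lambda_2$. Unless the discarded eigenvalues are all equal, no other constant profile is optimal either. The optimal gain then varies with the size of the current reconstruction error.

3) By Fatou's lemma, Theorem 3.1 implies $\limsup_n nE\rho(w(n))\ge L_*$. It does not give a lower bound at a single time announced in advance.

4) The proof of Theorem 3.1 runs about $\sqrt{\ln n}$ copies of the neuron. The copies share their outputs and input norms, and therefore their gains, but have independent noise directions. A gain can be lucky for one copy, but rarely for all of them. Using conditionally independent copies to compute a moment is a standard device, familiar as the replica method. Here it is combined with a potential whose exponents are the numbers $\alpha_j$ of Lemma 2.1.

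## IV. Applications

### A. Blocks of an Autoregressive Process

A loss of order $N$ already occurs for the AR(1) model used as a test signal in [1]. Let the inputs be independent length-$N$ blocks of a stationary Gaussian AR(1) process, with unit innovation variance and fixed coefficient $\phi\in(0,1)$.

The matrix $\Sigma^{-1}$ is tridiagonal, with diagonal $(1,1+\phi^2,\dots,1+\phi^2,1)$ and off-diagonal entries $-\phi$. Its eigenvalues are therefore simple. Replacing the first and last diagonal entries by $1+\phi^2-\phi$, or by $1+\phi^2$, bounds it below and above by matrices diagonalized by the discrete cosine and sine transforms. Eigenvalue monotonicity then gives, for $1\le j\le N$,

$$
\lambda_j^{-1}=1+\phi^2-2\phi\cos\omega_j,\qquad \frac{(j-1)\pi}{N}\le\omega_j\le\frac{j\pi}{N+1}.
$$

All eigenvalues lie between $(1+\phi)^{-2}$ and $(1-\phi)^{-2}$. With positive constants depending only on $\phi$, it follows that

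$$
g_2\le \frac{C}{N^2},\qquad g_j\ge \frac{c\,j(j-2)}{N^2}\quad(j\ge3).
$$

Hence $B=\Theta(1/g_2)$ and $S=\Theta(N/g_2)$. Theorem 3.3 gives $L_*/B=\Theta(N)$.

### B. Lower Order Components

As in [1, Theorem 3.2], suppose that the first $m-1$ weights equal $e_1,\dots,e_{m-1}$. Neuron $m$ has output $h_m=w^{\mathsf T}x$ and target $x^\perp$, where $\perp$ denotes projection onto the span of $e_m,\dots,e_N$. It is updated by

$$
w(n)=A(n)w(n-1)+K(n)x^\perp(n).
$$

Allow the coefficients to depend on the histories of $\|x\|$ and of the first $m$ outputs. Assume that $m\le N-2$, that $\lambda_m>\lambda_{m+1}$, that $w^\perp(n)\neq0$ for all $n$, and that $w^\perp(0)$ is not a multiple of $e_m$.

The first $m-1$ coordinates of the inputs are independent of the targets, so they can be included in $\omega$. The vector $w-w^\perp$ is only multiplied by $A(n)$ at each step. Thus $h_m$ is determined by $(w^\perp)^{\mathsf T}x^\perp$, the earlier coefficients, $w(0)$ and $\omega$. It follows that $w^\perp$ obeys an isotropic rule in dimension $N-m+1$.

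The error $\|x^\perp-h_mw\|$ is at least the distance from $x^\perp$ to the line through $w^\perp$. By Theorem 3.1 and (3), neuron $m$ almost surely accumulates an excess error of at least

$$
\big(L_*(\lambda_m,\dots,\lambda_N)-o(1)\big)\ln n .
$$

The trade-off is therefore present even when deflation is exact.

## V. Conclusion

For independent Gaussian inputs, we have found the smallest leading coefficient of the excess reconstruction error over all isotropic single-neuron rules. A self-tuning gain attains it. This coefficient matches batch eigendecomposition only when all discarded eigenvalues coincide, and the worst-case ratio is $(1+\sqrt{N-1})^2/4$.

The results are asymptotic for a fixed covariance. The self-tuning rule recovers the spectrum from high moments of $\|x\|$. This step relies on Gaussianity, and we do not claim that it is efficient at practical sample sizes.

## Appendix A: Proof of Theorem 3.1

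By (3), it suffices to bound $R(n)$. Rescale so that $\lambda_1=1$, and condition on $(w(0),\omega)$.

In this appendix, $w$ denotes the normalized weight. Decompose each input as $x=hw+s\nu$, where $s>0$ and $\nu$ is a unit vector orthogonal to $w$. Call $y=(h,s)$ the *record*. By induction, the unnormalized weight norm and the coefficients in (2) are functions of the records. Hence

$$
w(k)=w(k-1)\cos\psi_k+\nu(k)\sin\psi_k,\qquad \psi_k=\psi_k(y(1),\dots,y(k)). \tag{A.1}
$$

We prove the bound for arbitrary measurable angles $\psi_k$.

Let $u=w-w_1e_1$ and $r=r(w)=\|u\|$, so that $g_2r^2\le\rho\le r^2$. Let $\varphi$ be the input density. Given $w$, the triple $(h,s,\nu)$ has density $s^{N-2}\varphi(hw+s\nu)$, using surface measure for $\nu$. Write $f_w$ for the density of $y$, and $\pi_{w,y}$ for the conditional law of $\nu$. Under the reference density $f=f_{e_1}$, the variable $h$ is standard normal and independent of $s$, and $s$ has the law of Section II-C.

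For a horizon $n$, put

$$
\ell=\ln n,\qquad q=\lceil\sqrt\ell\,\rceil.
$$

A weight is *near* if $r\le\ell^{-3}$ and *far* otherwise. A record is *moderate* if $h^2+s^2\le16\ell$. Since $h^2+s^2=\|x\|^2$, the probability of a moderate record does not depend on $w$. It is at least $1-2^{N/2}n^{-4}$.

All estimates below are uniform in the angles, weights and records to which they apply. The positive constants $c,C$ may depend on $\Sigma$.

### 1) One Neuron

*Lemma A.1:* If $w$ is near and $y$ is moderate, then

$$
\frac{f_w(y)}{f(y)}=1+O(r^2\ell^2), \tag{A.2}
$$

and under $\pi_{w,y}$, for $j\ge2$,

$$
E\nu_j=-\frac{hg_jv_j(s)}{s}u_j+O(r^2\ell^2),\qquad E\nu_j^2=\frac{\lambda_jv_j(s)}{s^2}+O(r^2\ell^2). \tag{A.3}
$$

*Proof:* By reflecting the first coordinate, assume $w_1>0$. The map

$$
\theta\mapsto\nu=\theta-(u^{\mathsf T}\theta)\Big(e_1+\frac{u}{1+w_1}\Big) \tag{A.4}
$$

is a linear isometry from $e_1^\perp$ onto $w^\perp$. For unit $\theta$, it gives $\nu_1=-u^{\mathsf T}\theta$ and $\nu_j=\theta_j+O(r^2)$. For $x=hw+s\nu$,

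$$
x^{\mathsf T}\Sigma^{-1}x=h^2+s^2\sum_j\frac{\theta_j^2}{\lambda_j}+2hs\sum_j\frac{g_j}{\lambda_j}u_j\theta_j+O(r^2\ell).
$$

Since $r\ell\le\ell^{-2}$, it follows that

$$
\varphi(hw+s\nu)=\varphi(he_1+s\theta)\Big[1-hs\sum_j\frac{g_j}{\lambda_j}u_j\theta_j+O(r^2\ell^2)\Big].
$$

Under $\pi_{e_1,y}$, the law of $\theta$ is invariant under coordinate sign changes, and $E\theta_j^2=\lambda_jv_j/s^2$. Integrating the last display against $1$, $\nu_j$ and $\nu_j^2$ proves the claims. ∎

*Lemma A.2:* Let $w\ne\pm e_1$, and let $z$ be a unit vector orthogonal to $w$ and $e_1$. For every angle $\psi$,

$$
r(w\cos\psi+\nu\sin\psi)\ge r(w)\,|z^{\mathsf T}\nu|.
$$

Given $w$, we have $P(|z^{\mathsf T}\nu|\le a)\le Ca$ for all $a>0$. Given also a moderate record, $E|z^{\mathsf T}\nu|^{-1/2}\le C\ell^N$.

*Proof:* The vector $z$ exists because $N\ge3$. Write $e_1=w_1w+re$, where $e$ is a unit vector orthogonal to $w$ and $z$. The distance from $e_1$ to the span of $w$ and $\nu$ is

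$$
r\sqrt{1-(e^{\mathsf T}\nu)^2}\ge r|z^{\mathsf T}\nu|.
$$

The updated weight lies in that span, which proves the first claim.

Given $w$, the vector $\nu$ is the direction of a Gaussian vector in $w^\perp$ with covariance eigenvalues in $[\lambda_N,1]$. Its density on the sphere is therefore bounded. The set $\{|z^{\mathsf T}\nu|\le a\}$ has surface measure at most $Ca$, which proves the second claim.

Given a moderate record, the logarithm of the density of $\nu$ is $C\ell$-Lipschitz. Integrating over a cap of radius $1/\ell$ about its maximum shows that the density is at most $C\ell^{N-2}$. Since $|z^{\mathsf T}\nu|^{-1/2}$ is integrable on the sphere, the third claim follows. ∎

In particular, a weight that starts off the principal axis almost surely never lands on it.

### 2) Copies That Share a Record

Take $q$ near weights $w^1,\dots,w^q$, none equal to $\pm e_1$, and put $r_i=r(w^i)$. For a parameter $\kappa\in(0,1/2]$, define

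$$
m_j=\frac1q\sum_{i=1}^q(u_j^i)^2,\qquad M=\sum_jm_j,\qquad \bar\rho=\sum_jg_jm_j,\qquad \tilde m_j=m_j+\kappa M.
$$

Thus $0<M\le\ell^{-6}$ and $g_2M\le\bar\rho\le M$. The potential is

$$
V=\prod_j\tilde m_j^{-\epsilon\alpha_j},\qquad \epsilon=\frac1{8L_*}.
$$

By (5),

$$
(2M)^{-1/8}\le V\le(\kappa M)^{-1/8}. \tag{A.5}
$$

A *joint step* draws one record $y$ from $f$, and then draws independent directions $\nu^i\sim\pi_{w^i,y}$. It updates all copies by (A.1) with the same angle $\psi(y)$. Primes denote updated quantities. Put

$$
\Lambda=\mathbf 1\{y\text{ is moderate}\}\prod_{i=1}^q\frac{f_{w^i}(y)}{f(y)}.
$$

*Lemma A.3:* For every $\delta>0$ there is a $\kappa$ such that, for all large $n$, every joint step satisfies

$$
E\Lambda\le1+\epsilon\bar\rho,\qquad E[\Lambda V'/V]\le1+\epsilon(1+\delta)\bar\rho.
$$

*Proof:* Define

$$
p_j=\frac{\alpha_j}{\tilde m_j}+\kappa\sum_l\frac{\alpha_l}{\tilde m_l},\qquad F(s)=\sum_jp_jm_jg_jv_j,\qquad G(s)=\sum_jp_j\lambda_jv_j.
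$$

*Step 1: A consequence of optimality.* We show that, under $f$,

$$
E[F^2/G]\le(1+C\sqrt\kappa)\,\bar\rho, \tag{A.6}
$$

with $C$ independent of $\kappa$. We have

$$
F\le\sum_j\alpha_jg_jv_j+\sum_l\frac{\alpha_l\kappa M}{\tilde m_l}\sum_jv_j,\qquad G\ge\sum_j\frac{\alpha_j\lambda_jv_j}{\tilde m_j}. \tag{A.7}
$$

Use (5), the Cauchy–Schwarz inequality, and the identity $\beta_j^2/(\alpha_j\lambda_j)=g_j/b_j^*$ to obtain

$$
\Big(\sum_j\alpha_jg_jv_j\Big)^2=\gamma_*^2\Big(\sum_j\beta_jv_j\Big)^2\le G\sum_jg_j\tilde m_j\frac{\gamma_*^2v_j}{b_j^*}.
$$

The last sum has mean $\sum_jg_j\tilde m_j\le(1+C\kappa)\bar\rho$.

For the $l$th remaining term in (A.7), use $G\ge\alpha_l\lambda_lv_l/\tilde m_l$ and $\tilde m_l\ge\kappa M$. The square of that term, divided by $G$, is at most $C\kappa M(\sum_jv_j)^2/v_l$. By Lemma 2.2, its mean is at most $C\kappa\bar\rho$. Minkowski's inequality proves (A.6).

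*Step 2: The increments.* In Steps 2–4, constants may also depend on $\kappa$. Fix a moderate record and an angle; expectations in these steps are over the directions. Put $t=\sin\psi$ and $\eta=|t|/\sqrt M$. From (A.1),

$$
m_j'-m_j=\frac{2t\cos\psi}{q}\sum_iu_j^i\nu_j^i+t^2\Big(\frac1q\sum_i(\nu_j^i)^2-m_j\Big). \tag{A.8}
$$

Write $X_j=\tilde m_j'/\tilde m_j-1=Y_j+Z_j$, where $Y_j$ and $Z_j$ collect the contributions of the first and second terms of (A.8).

Since $\nu^i\perp w^i$, we have $|\nu_1^i|\le r_i$. Therefore $q^{-1}\sum_i\sum_j(\nu_j^i)^2\in[1-M,1]$, and for large $n$,

$$
\kappa\eta^2/3\le Z_j\le C\eta^2. \tag{A.9}
$$

The variable $Y_j$ is a sum of $q$ independent terms, the $i$th bounded in absolute value by $C|t|r_i/(qM)$. These bounds sum to at most $C\eta$, and their squares sum to at most $C\eta^2/q$. Also, (A.3) and $v_j\le s^2/\lambda_j$ give $|E\nu_j^i|\le Cr_i\ell$. Hence

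$$
|Y_j|\le C\eta,\qquad \operatorname{Var}Y_j\le C\eta^2/q,\qquad |EY_j|\le C|t|\ell\le C\eta\ell^{-2}. \tag{A.10}
$$

*Step 3: Small steps.* Suppose $\eta\le\eta_0$, where the constant $\eta_0>0$ is small enough that $|X_j|\le1/2$. Taylor's theorem gives

$$
\frac{V'}{V}\le1-\epsilon\sum_j\alpha_jX_j+C\sum_jX_j^2.
$$

By (A.9) and (A.10), $EX_j^2\le C(\eta_0^2+o(1))\eta^2$.

Next, $\sum_j\alpha_jX_j=\sum_jp_j(m_j'-m_j)$, and $c/M\le p_j\le C/M$. Insert (A.3) into (A.8) and use $q^{-1}\sum_ir_i^3\ell^2\le M/\ell$. This gives

$$
E\sum_j\alpha_jX_j=-2hF\cos\psi\,\frac ts+G\frac{t^2}{s^2}+O\Big(\frac{|t|}{\ell}+t^2\ell^2\Big).
$$

Here $|t|\le\eta^2+M$ and $t^2\ell^2\le\eta^2\ell^{-4}$. Moreover $G\ge cs^2/M$, so $\eta^2\le CGt^2/s^2$. We can therefore choose $\eta_0$, depending on $\kappa$, so that for large $n$,

$$
E\frac{V'}V\le1+\epsilon\Big(2|h|F\frac{|t|}s-(1-\kappa)G\frac{t^2}{s^2}\Big)+\frac{CM}{\ell}.
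$$

Maximizing over $|t|/s$ yields

$$
E\frac{V'}V\le1+\frac{\epsilon h^2F^2}{(1-\kappa)G}+\frac{CM}{\ell}. \tag{A.11}
$$

*Step 4: Large steps.* Suppose $\eta>\eta_0$. By (A.9), (A.10) and Hoeffding's inequality, all $X_j$ are at least $\kappa\eta_0^2/6$ outside an event of probability at most $Ne^{-cq}$.

To control that event, let $z^i$ be the vector of Lemma A.2 for $w^i$. The numbers $r_i^2/(qM)$ sum to one, so (A.5), Lemma A.2 and Jensen's inequality give

$$
\Big(\frac{V'}V\Big)^2\le C\Big(\frac{M'}{M}\Big)^{-1/4}\le C\sum_i\frac{r_i^2}{qM}\,\big|(z^i)^{\mathsf T}\nu^i\big|^{-1/2}.
$$

The right side has mean at most $C\ell^N$. By Cauchy–Schwarz,

$$
E\frac{V'}V\le(1+\kappa\eta_0^2/6)^{-1/8}+C\ell^{N/2}e^{-cq/2}.
$$

This is less than one for large $n$, because $q\ge\sqrt\ell$. Thus (A.11) holds for every angle.

*Step 5: Averaging over the record.* On moderate records, (A.2) gives $\Lambda=1+o(1)$ and, more precisely,

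$$
\Lambda=1+\sum_i\Big(\frac{f_{w^i}}f-1\Big)+O\big((qM\ell^2)^2\big).
$$

The remainder is $O(M/\ell)$. Each term of the sum has integral zero against $f$ over the moderate records, since their probability does not depend on the weight. Hence $E\Lambda\le1+CM/\ell$, which proves the first claim.

Now multiply (A.11) by $\Lambda$ and average over $y$. Under $f$, the variable $h$ is independent of $s$ and $Eh^2=1$. Thus (A.6) gives

$$
E[\Lambda V'/V]\le1+\epsilon\Big(\frac{1+C\sqrt\kappa}{1-\kappa}+o(1)\Big)\bar\rho,
$$

with $C$ independent of $\kappa$. Choosing $\kappa$ small proves the second claim. ∎

### 3) A Long Stay Near the Eigenvector

Fix $0<L'<L_*$, and put $n'=\lfloor n/\ell^8\rfloor$.

*Lemma A.4:* Consider any rule (A.1) with a fixed start satisfying $r(w(0))\ge e^{-\sqrt\ell}$. Let $\mathcal A$ be the event that $w(0),\dots,w(n'-1)$ are near, $y(1),\dots,y(n')$ are moderate, and $R(n')\le L'\ell$. Then, for large $n$,

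$$
P(\mathcal A)\le e^{-c\sqrt\ell}.
$$

The constant $c$ and the threshold for $n$ depend only on $\Sigma$ and $L'$.

*Proof:* Choose $\delta>0$ with $(1+\delta)L'<L_*$, and take $\kappa$ from Lemma A.3. Under a reference law $P_0$, start $q$ copies at $w(0)$ and perform $n'$ joint steps with the angles of the given rule. The records are independent with density $f$. Given all the records, the copies are independent and identically distributed.

The true law of the records and directions has density

$$
\prod_{k=1}^{n'}\frac{f_{w(k-1)}(y(k))}{f(y(k))}
$$

with respect to the law of one copy. Let $\Psi$ be the conditional mean under $P_0$, given the records, of this density times $\mathbf 1_{\mathcal A}$. Let $\mathcal A_{\rm all}$ be the event that $\mathcal A$ holds for every copy. Jensen's inequality gives

$$
P(\mathcal A)^q=(E_0\Psi)^q\le E_0\Psi^q=E_0\Big[\mathbf 1_{\mathcal A_{\rm all}}\prod_{k=1}^{n'}\Lambda(k)\Big]. \tag{A.12}
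$$

Let $\tau$ be the first time at which $\bar\rho\le L'\ell/n'$. Let $I(k)$ be the indicator that all copies are near at time $k$. Define

$$
U(k)=V(k\wedge\tau)\prod_{i=1}^k I(i-1)\,\Lambda(i)\,e^{-\epsilon(1+\delta)\bar\rho(i-1)}.
$$

This is a nonnegative $P_0$-supermartingale. Before $\tau$, this follows from the second inequality of Lemma A.3, and from $\tau$ onward it follows from the first. By (A.5),

$$
E_0U(n')\le V(0)\le Ce^{\sqrt\ell/4}.
$$

On $\mathcal A_{\rm all}$ we have $\sum_{k<n'}\bar\rho(k)\le L'\ell$. Hence $\tau<n'$, and (A.5) gives $V(\tau)\ge e^{\ell/8-o(\ell)}$. Combining these facts with (A.12),

$$
P(\mathcal A)^q\le\exp\Big\{-\frac\ell8\Big(1-\frac{(1+\delta)L'}{L_*}\Big)+o(\ell)\Big\}.
$$

Taking the $q$th root proves the lemma. ∎

### 4) Completion of the Proof

Return to the original trajectory. For large $n$, its initial weight is far. On the event $R(n)\le L'\ell$, at most $Q=L'\ell^7/g_2$ of the times $0,\dots,n-1$ are far. The near times then form at most $Q$ runs, each immediately preceded by a far time. One of these runs has length at least $(n-Q)/Q\ge n'$.

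Let $\sigma_i$ be the $i$th far time, which is a stopping time. By Lemma A.2,

$$
P\big(\sigma_i<\infty,\ r(w(\sigma_i+1))<e^{-\sqrt\ell}\big)\le C\ell^3e^{-\sqrt\ell}.
$$

Given the history through time $\sigma_i+1$, the continuation is again a rule of the form (A.1). Apply Lemma A.4 to it. A union bound over $i\le Q$, together with the probability that one of the first $n$ records is not moderate, gives

$$
P\big(R(n)\le L'\ln n\big)\le2^{N/2}n^{-3}+Q\big(C\ell^3e^{-\sqrt\ell}+e^{-c\sqrt\ell}\big).
$$

The right side is summable along $n=2^k$. The Borel–Cantelli lemma and the monotonicity of $R$ give $\liminf R(n)/\ln n\ge L'$ almost surely. Let $L'$ increase to $L_*$ along a sequence. ∎

## Appendix B: Proof of Theorem 3.2

Let $\mathcal F_n$ denote the history through time $n$. Here $\lambda_1$ is not rescaled.

### 1) Convergence of the Profile

Let $\hat L$ be the functional (4) for the estimated spectrum, which converges almost surely to the true one. By (5), there are deterministic constants $0<\gamma_-<\gamma_+$ such that $\gamma_*$, and eventually $\gamma_n$, take values in $[\gamma_-,\gamma_+]$. By Lemma 2.1 and (7), the denominators in $\hat L(\gamma_n)$ stay bounded away from zero.

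The quantities $E[\gamma(s)x_j^2]$ and $E[\gamma(s)^2x_j^2]$ are continuous in the spectrum, uniformly over $|\gamma|\le\gamma_+$. Indeed, the Gaussian laws converge in total variation and have bounded fourth moments. Hence

$$
L(\gamma_n)=\hat L(\gamma_n)+o(1)\le\hat L(\gamma_*)+o(1)=L_*+o(1).
$$

By (6) and (8), almost surely,

$$
d_j(\gamma_n)\to d_j^*,\qquad b_j(\gamma_n)\to b_j^*. \tag{B.1}
$$

The same argument shows that $d_j^*$ and $b_j^*$ are continuous in the spectrum. Thus (5) makes the rule measurable.

We may assume that $\gamma_-\le\gamma_n\le\gamma_+$ for all $n$ beyond a deterministic $n_0$. To see this, replace $\gamma_n$ by $\gamma_*$ whenever $n>n_0$ and these bounds fail. This change is predictable, and it leaves the whole trajectory unchanged with probability tending to one as $n_0\to\infty$. Below, all times exceed $n_0$.

### 2) Convergence of the Weight

Fix a unit weight $w$ and a profile $\gamma$ with values in $[\gamma_-,\gamma_+]$. Let $P=I-ww^{\mathsf T}$ and $z=P\Sigma w$. Let $\Sigma_w$ be the restriction of $P\Sigma P$ to $w^\perp$.

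The error $\xi=Px$ has covariance $\Sigma_w$, and $E[h\mid\xi]=\xi^{\mathsf T}\Sigma_w^{-1}z$. The mean update direction is therefore

$$
D=E[\gamma(\|\xi\|)h\xi]=Hz,\qquad H=E[\gamma(\|\xi\|)\xi\xi^{\mathsf T}]\,\Sigma_w^{-1}. \tag{B.2}
$$

By sign symmetry, $H$ is diagonal in an eigenbasis of $\Sigma_w$, with entries in $[\gamma_-,\gamma_+]$.

Direct calculation gives $(\lambda_1I-\Sigma_w)Pe_1=w_1z$ and $z_1=w_1\rho$. The matrix $\lambda_1I-\Sigma_w$ is positive semidefinite and commutes with $H$. Hence

$$
w_1D_1=(Pe_1)^{\mathsf T}H(\lambda_1I-\Sigma_w)Pe_1\in\big[\gamma_-w_1^2\rho,\ \gamma_+w_1^2\rho\big].
$$

If $w_1=0$, reflection of $x_1$ shows that $D_1=0$.

Normalization in (10) moves the vector by at most $K^2\|\xi\|^2/2$. Thus $a(n)=w_1(n)$ satisfies

$$
a(n)=\Big(1+\frac{\mu_n}{n}\Big)a(n-1)+\frac{\zeta_n}n+\varepsilon_n. \tag{B.3}
$$

Here $\mu_n$ is predictable and lies between $\gamma_-\rho(w(n-1))$ and $\gamma_+\lambda_1$. The $\zeta_n$ are martingale differences with bounded conditional fourth moments, and $E[|\varepsilon_n|\mid\mathcal F_{n-1}]\le C/n^2$. Since $\operatorname{Var}(h\mid\xi)\ge\lambda_N$,

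$$
E[\zeta_n^2\mid\mathcal F_{n-1}]\ge\gamma_-^2\lambda_N^2\big(1-a(n-1)^2\big).
$$

Writing $a=a(n-1)$, and using (B.3) and $\rho\ge g_2(1-a^2)$, we obtain

$$
E[a(n)^2\mid\mathcal F_{n-1}]\ge a^2+\frac{2\gamma_-g_2}{n}a^2(1-a^2)-\frac C{n^2}.
$$

By submartingale convergence, $a(n)^2$ converges and $\sum_na(n)^2(1-a(n)^2)/n$ is finite, almost surely. The limit is therefore $0$ or $1$.

We exclude $0$ by a trap-avoidance argument of the kind used by Brandière and Duflo [18]. Let $\mathcal E_m$ be the event that $a(k)\to0$ and $|a(k)|\le1/2$ for all $k\ge m$. Put $\tilde\zeta_k=\zeta_k$ when $|a(k-1)|\le1/2$, and let $\tilde\zeta_k$ be an independent random sign otherwise. For $n\ge m$, define

$$
\Pi_k=\prod_{i=n+1}^k\Big(1+\frac{\mu_i}i\Big),\qquad T_n=a(n)+\sum_{k>n}\frac{\tilde\zeta_k}{k\Pi_k}.
$$

The factors $\Pi_k$ are predictable and at least one. Dividing (B.3) at time $k$ by $\Pi_k$ and summing shows that, on $\mathcal E_m$,

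$$
|T_n|\le\sum_{k>n}|\varepsilon_k|. \tag{B.4}
$$

The right side has conditional mean at most $C/n$.

On the other hand, $\Pi_k\le C$ for $k\le2n$. Orthogonality of martingale differences and Burkholder's inequality give

$$
E[T_n^2\mid\mathcal F_n]\ge a(n)^2+\frac cn,\qquad E[T_n^4\mid\mathcal F_n]\le C\Big(a(n)^2+\frac1n\Big)^2.
$$

By the Paley–Zygmund inequality, $T_n^2\ge c/(2n)$ has conditional probability at least a fixed $2p>0$. Markov's inequality applied to (B.4) now gives $P(\mathcal E_m\mid\mathcal F_n)\le1-p$ for all large $n$. Lévy's zero-one law implies $P(\mathcal E_m)=0$. This holds for every $m$, so $w_1(n)^2\to1$ almost surely.

### 3) The Accumulated Error

Almost sure laws for accumulated squared errors are known for stochastic approximation [19]. We derive the one needed here directly.

Let $r^2=1-w_1^2\to0$. In (B.2), $z_j=-g_jw_j+O(r^3)$ for $j\ge2$, and $z_1=O(r^2)$. Identify $w^\perp$ with $e_1^\perp$ by (A.4), reflecting the first coordinate if needed. The Gaussian law of $(h,\xi)$ then converges in total variation, with bounded moments, to its law at $e_1$. Therefore, uniformly over $|\gamma|\le\gamma_+$,

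$$
2E[\gamma h\xi_j]=-(d_j(\gamma)+1)w_j+o(r),\qquad E[\gamma^2h^2\xi_j^2]=\lambda_1\lambda_jb_j(\gamma)+o(1). \tag{B.5}
$$

Put $W(n)=n\sum_j(g_j/d_j^*)\,w_j(n)^2$. Normalization in (10) can only shrink a coordinate. With $w=w(n-1)$, it follows that

$$
W(n)-W(n-1)\le\sum_j\frac{g_j}{d_j^*}\Big(w_j^2+2w_j\gamma_nh\xi_j+\frac{\gamma_n^2h^2\xi_j^2}{n}\Big).
$$

By (B.1) and (B.5), the conditional mean of the right side is

$$
-(1+o(1))\rho(w)+\frac{L_*+o(1)}n,
$$

and its conditional variance is at most $C(\rho(w)+n^{-2})$. Sum over $n$, use $W(n)\ge0$, and apply the martingale strong law. Almost surely,

$$
(1-o(1))R(n)\le(L_*+o(1))\ln n+O(1).
$$

Together with Theorem 3.1, this gives $R(n)/\ln n\to L_*$. The weights have unit norm, so (3) completes the proof. ∎

## Appendix C: Proof of Theorem 3.3

1) The bound $L_*\ge B$ follows from (4) and (7). By Cauchy–Schwarz and Lemma 2.2, any profile with $L(\gamma)<\infty$ satisfies

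$$
\frac{1+d_2}{2g_2}=E[\gamma v_2]\le\sqrt{b_j}\,\sqrt{1+2(1-\lambda_j/\lambda_2)^2}.
$$

Combining this with (7),

$$
\frac{g_jb_j}{d_j}\ge\frac{1+d_2}{4g_2\sqrt{1+2(1-\lambda_j/\lambda_2)^2}}. \tag{C.1}
$$

The square root is at most $\sqrt3$, so $L_*\ge S/(4\sqrt3)$.

For the upper bound, take the constant profile $\gamma=(1+d)/(2g_2)$ with $d>0$. Then $d_j\ge d$, and

$$
L(\gamma)=\sum_j\frac{\lambda_1\lambda_j}{4g_j}\Big[(1+d_j)+\Big(1+\frac1{d_j}\Big)\Big]\le\frac{(1+d)S+(1+1/d)B}{4}.
$$

Choosing $d=\sqrt{B/S}$ gives $(\sqrt S+\sqrt B)^2/4$. This is at most $S$ because $B\le S$.

2) Equality in $g_jb_j/d_j\ge1/g_j$ holds exactly when $\gamma=1/g_j$ almost everywhere. Since the infimum is attained, $L_*=B$ if and only if all the $g_j$ coincide. In that case $\gamma_*$ is constant.

Conversely, suppose that $\gamma_*$ is a constant $\gamma$. By (5),

$$
\sum_j(\beta_j\gamma-\alpha_jg_j)v_j=0.
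$$

Indices with equal eigenvalues contribute identical terms. By (9), the functions $v_j$ belonging to distinct eigenvalues are linearly independent. Each coefficient therefore vanishes, which gives $\gamma=g_j\gamma^2/(2g_j\gamma-1)$. Hence $\gamma=1/g_j$ for every $j$.

3) We have $S\le(N-1)\lambda_1\lambda_2/g_2\le(N-1)B$. Part 1 then gives $L_*/B\le(1+\sqrt{N-1})^2/4$.

For the reverse inequality, take

$$
\lambda_1=1,\qquad \lambda_2=1-\delta^2,\qquad \lambda_3=\dots=\lambda_N=1-\delta,
$$

and let $\delta\to0$. Then $B=(1+o(1))/g_2$. In (4), bound the term $j=2$ by the first inequality in (7), and the other terms by (C.1). Uniformly over profiles with $L(\gamma)<\infty$,

$$
L(\gamma)\ge\frac{1-o(1)}{4g_2}\Big[\frac{(1+d_2)^2}{d_2}+(N-2)(1+d_2)\Big].
$$

The bracket equals $N+(N-1)d_2+1/d_2$. This is at least $N+2\sqrt{N-1}=(1+\sqrt{N-1})^2$. ∎

## References

[1] S. Bannour and M. R. Azimi-Sadjadi, "Principal component extraction using recursive least squares learning," *IEEE Trans. Neural Networks*, vol. 6, no. 2, pp. 457–469, 1995.

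[2] E. Oja, "Simplified neuron model as a principal component analyzer," *J. Math. Biology*, vol. 15, pp. 267–273, 1982.

[3] T. P. Krasulina, "The method of stochastic approximation for the determination of the least eigenvalue of a symmetrical matrix," *USSR Comput. Math. Math. Phys.*, vol. 9, no. 6, pp. 189–195, 1969.

[4] J. Weng, Y. Zhang, and W.-S. Hwang, "Candid covariance-free incremental principal component analysis," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, no. 8, pp. 1034–1040, 2003.

[5] A. Henriksen and R. Ward, "AdaOja: Adaptive learning rates for streaming PCA," arXiv:1905.12115, 2019.

[6] B. Yang, "Asymptotic convergence analysis of the projection approximation subspace tracking algorithms," *Signal Processing*, vol. 50, pp. 123–136, 1996.

[7] R. Sikora and W. Skarbek, "Stability analysis of Oja-RLS learning rule," *Fundamenta Informaticae*, vol. 34, no. 4, 1998.

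[8] J.-P. Delmas and F. Alberge, "Asymptotic performance analysis of subspace adaptive algorithms introduced in the neural network literature," *IEEE Trans. Signal Processing*, vol. 46, no. 1, 1998.

[9] A. Balsubramani, S. Dasgupta, and Y. Freund, "The fast convergence of incremental PCA," in *Proc. NIPS*, 2013, pp. 3174–3182.

[10] P. Jain, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford, "Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm," in *Proc. COLT*, 2016.

[11] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, no. 4, pp. 838–855, 1992.

[12] T. Pham, A. Rinaldo, and P. Sarkar, "Streaming PCA: Averaging from a geometric perspective," arXiv:2609.23332, 2026.

[13] R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli, "The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares," in *Proc. NeurIPS*, 2019.

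[14] W. Ou, A. Paudice, and X. Wang, "Nearly tight almost sure convergence rates for the last iterate of SGD," arXiv:2611.24151, 2026.

[15] A. Dey, "The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$," arXiv:2607.23914, 2026.

[16] T. W. Anderson, "Asymptotic theory for principal component analysis," *Ann. Math. Statist.*, vol. 34, pp. 122–148, 1963.

[17] V. Fabian, "On asymptotic normality in stochastic approximation," *Ann. Math. Statist.*, vol. 39, pp. 1327–1332, 1968.

[18] O. Brandière and M. Duflo, "Les algorithmes stochastiques contournent-ils les pièges?" *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 32, no. 3, pp. 395–427, 1996.

[19] M. Pelletier, "On the almost sure asymptotic behaviour of stochastic algorithms," *Stochastic Process. Appl.*, vol. 78, pp. 217–244, 1998.
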